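# SIGNAL PROCESSING ON GRAPHS: MINIMAX PERFORMANCE OF GRAPH STRUCTURE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal graph process is a vector autoregression whose coefficients are unknown polynomials in one unknown adjacency matrix. Its minimax excess prediction risk is determined up to constant factors, jointly in the number of nodes $N$, the number of edges $s\le N^{2-\alpha}$, the sample size $K$, the model order and the polynomial degree. The powers of the adjacency matrix may be dense, and the polynomial coefficients need not be identifiable. The rate is attained by solving polynomially many convex programs, for linear filters with general noise and for filters of any degree under a condition that includes white noise. For bounded average degree and fixed order, the risk is of order $(\log N)/K$.

***Index Terms*—** Graph Signal Processing, Causal Graph Process, Sparse Estimation, Time Series, Minimax Risk

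## 1. INTRODUCTION

Signals recorded on a network are often easier to obtain than the network itself. When influence travels along several edges before it is observed, a graph with few edges can make every time series depend on every other. One would like the cost of learning such a system to be set by the edges alone.

This paper proves that it is, for the causal graph processes of Mei and Moura [1], [2]. We reduce the leading term of the main bound of [1] by a factor of $N$, remove its requirement of more samples than edges, allow filters of any degree, and prove a matching lower bound. The estimator is new, and its convergence rests on the shift invariance of graph filters.

Section 2 reviews the model and earlier guarantees. Section 3 gives the algorithm, and section 4 states and proves the main result. Section 5 works out two examples, and section 6 concludes.

## 2. RELATION TO PRIOR WORK

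### 2.1. Causal Graph Processes

In Discrete Signal Processing on Graphs [3], the weighted adjacency matrix $A\in\mathbb R^{N\times N}$ acts as a shift, and filters are polynomials in $A$. A Causal Graph Process (CGP) of order $M$ and degree $D$, with $1\le D\le M$, obeys

$$x[k]=w[k]+Ax[k-1]+\sum_{i=2}^M P_i(A,c)\,x[k-i],\qquad P_i(A,c)=\sum_{j=0}^{\min(i,D)}c_{ij}A^j. \tag{1}$$

The vector $c$ collects the free coefficients, those with $i\ge2$. Taking $D=1$ gives the restricted model of [1], and $D=M$ gives the full model. We observe $x[0],\dots,x[T-1]$ and put $K=T-M$.

### 2.2. Existing Guarantees

Suppose $A$ has $s$ nonzero entries. For $D=1$ and $K\gtrsim s\log(MN)$, Theorem 1 of [1] states a bound on the per-node excess risk of order

$$\frac{s\log(MN)}{K}\cdot\frac{\operatorname{tr}\Gamma_0}{N}+\frac{T}{K(NT)^{(1-\beta)/2}}. \tag{2}$$

Here $\beta\in[0,1]$ controls the confidence, and $\Gamma_0$ is the covariance of $x[k]$, whose trace is of order $N$.

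The closest later result [2] treats the full model. It requires $K\gtrsim S\log(MN)$, where $S$ counts the nonzero entries of all of $A,P_2,\dots,P_M$. It also assumes sparse powers of $A$, an order $M=o(\log K)$, and a well-conditioned regression for $c$. We know of no earlier minimax result for the model.

The theory of sparse vector autoregression [4], [5], [6] charges for the sparsity of the lag matrices, which can be dense in (1). Zheng [7] allows lag matrices that are linear combinations of a few sparse matrices. Tyagi and Efimov [8] allow convex constraints, but the set of filters in (1) is not convex.

We borrow several techniques. Controlling quadratic forms through the spectral density follows [4], and chaining in both the Frobenius and operator norms appears in [8]. Local search at halving radii is used in [9], and thresholding at an enlarged sparsity level in [10]. Our rate for very large $M$ has the form known for regression over an $\ell_1$ ball [11].

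## 3. ESTIMATING THE GRAPH STRUCTURE

### 3.1. Filter Notation

For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_0$ and $\|\cdot\|_1$ are entrywise. A filter $F=\sum_{i=0}^MF_iz^i$ acts by $(Fx)[k]=\sum_iF_ix[k-i]$. Define

$$\|F\|_2^2=\sum_i\|F_i\|_F^2,\qquad \|F\|_*=\sum_i\|F_i\|,\qquad \langle F,F'\rangle_K=\frac1K\sum_{k=M}^{T-1}(Fx)[k]^\top(F'x)[k].$$

Let $\langle F,F'\rangle_x$ be the expectation of $\langle F,F'\rangle_K$, and write $\|\cdot\|_x$ and $\|\cdot\|_K$ for the corresponding seminorms. The predictor with parameters $(A',c')$ is

$$G(A',c')=A'z+h(A',c'),\qquad h(A',c')=\sum_{i=2}^MP_i(A',c')z^i.$$

### 3.2. Formulation and Algorithm

The algorithm is given the bounds $s,L,\rho,\sigma_\ell,\sigma_u$ of section 4.1, and it rescales the data so that $\sigma_\ell=1$. Let $m=\min(s,N)$. Let $\Pi$ clip singular values at $L$. This is the Frobenius projection onto $\{\|\cdot\|\le L\}$, so it is nonexpansive.

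Fix a small constant $\eta\in(0,1)$ and set:

- $\bar s=s+\lceil s/\eta^4\rceil$ if $s\log(eN)<mK$, and $\bar s=0$ otherwise;
- $q=\min(M-1,\lceil\eta^{-2}\rceil)$ and $n_0=\lceil1/\eta\rceil$;
- $J$, the least nonnegative integer with $J=D$ or $2L^J\sqrt{NK}\le\eta$.

Start from $(A_\circ,c_\circ)=(0,0)$. For $R=\sqrt N,\sqrt N/2,\sqrt N/4,\dots$, while $R\ge K^{-1/2}$, perform the following round.

**Step 1: list coefficient vectors.** Let

$$\mathcal C=\{c':\|c'\|_1\le\rho,\ \|h(A_\circ,c'-c_\circ)\|_2\le2R\}.$$

Give $\mathbb R^{J+1}$ the Euclidean norm $|v|_\circ^2=\|v\|_2^2+R^{-2}\|\sum_{j=0}^Jv_jA_\circ^j\|_F^2$, and tile it by closed cubes of diameter $\eta$ in this geometry. Put $v_i(c')=(c'_{ij}-c_{\circ,ij})_{0\le j\le J}$, with absent coefficients read as zero.

Consider every set $\mathcal I\subseteq\{2,\dots,M\}$ of $q$ lags and every choice of cubes $(Q_i)_{i\in\mathcal I}$ meeting the ball $|v|_\circ\le4$. For each, list one $c'\in\mathcal C$ with $v_i(c')\in Q_i$ for all $i\in\mathcal I$, if there is one.

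**Step 2: build candidate graphs.** For each listed $c'$, start from $A^{(0)}=A_\circ$. For $n=0,\dots,n_0-1$, solve

$$Y\in\operatorname*{argmin}_{\|Y\|\le L}\ \|I-Yz-h(A^{(n)},c')\|_K^2+2\lambda\|Y\|_1,\qquad \lambda=\eta R/\sqrt s. \tag{3}$$

Let $B^{(n+1)}$ keep the $\bar s$ entries of $Y$ largest in magnitude, and set $A^{(n+1)}=\Pi(B^{(n+1)})$. The candidates are the resulting matrices $B^{(n_0)}$ and the zero matrix.

**Step 3: select.** Minimize $\|I-G(\Pi(B),c')\|_K^2$ over candidates $B$ and all vectors $c'$, subject to

$$\|B-A_\circ\|_F\le2R,\qquad\|c'\|_1\le\rho,\qquad\|G(\Pi(B),c')-G(A_\circ,c_\circ)\|_2\le2R.$$

If this is feasible, replace $(A_\circ,c_\circ)$ by the minimizing $(\Pi(B),c')$.

The output $(\widehat A,\widehat c)$ is the last pair. In the *exhaustive variant*, steps 1 and 2 are skipped and every $B$ with $\|B\|_0\le\bar s$ is a candidate.

By comparing volumes, at most $(21/\eta)^{J+1}$ cubes meet the ball in step 1. The list therefore has at most $M^q(21/\eta)^{q(J+1)}$ members, where $J=O(\log(eNK))$. Hence the algorithm solves polynomially many convex programs of polynomial size, which we treat as solved exactly. For fixed $M$ it solves $O(\log(eNK))$ of them.

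## 4. PERFORMANCE GUARANTEES

As in [1], performance is measured by the excess prediction risk per node on an independent copy of the process. With $G=G(A,c)$, this is

$$\epsilon=\frac1N\Big(\|I-G(\widehat A,\widehat c)\|_x^2-\|I-G\|_x^2\Big)=\frac1N\|G(\widehat A,\widehat c)-G\|_x^2.$$

### 4.1. Assumptions

**(A1)** The data follow the stationary solution of (1), and $M\le K$.

**(A2)** The $w[k]$ are independent $\mathcal N(0,\Sigma_w)$ vectors, where $\Sigma_w$ is unknown and $0\prec\sigma_\ell I\preceq\Sigma_w\preceq\sigma_uI$.

**(A3)** We have $\|A\|_0\le s$, $\|A\|\le L$ and $\|c\|_1\le\rho$, where $1\le s\le N^2$, $L,\rho>0$ and $L+\rho<1$.

The last inequality is weaker than the condition $(1+L)(1+\rho)\le2$ of [1], [2]. One more assumption is used only for computation.

**(A4)** At least one of the following holds: (i) $D=1$; (ii) $A\Sigma_wA^\top\preceq\Sigma_w$; (iii) $\rho D\le1/e$.

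Case (i) is the model of [1]. Case (ii) holds whenever $\sigma_u/\sigma_\ell\le L^{-2}$, and in particular for white noise.

### 4.2. Theoretical Performance

Define

$$H_c=\begin{cases}M\big(1+\min\{D,\ m,\ \log(1+\sqrt{mK}/M)\}\big),&M^2\le NK,\\[2pt] \sqrt{NK\log\big(eM^2/(NK)\big)},&M^2>NK,\end{cases}$$

$$H=\min\{s\log(eN),\,mK\}+H_c,\qquad \underline H=\min\{s\log(eN^2/s),\,mK\}+H_c.$$

**Theorem 1 (Main result).** *There are $\eta,C>0$, depending only on $L$, $\rho$ and $\sigma_u/\sigma_\ell$, with the following properties.*

*(a) Under (A1)–(A3), for every $u\ge1$, the exhaustive variant satisfies, with probability at least $1-e^{-u}$,*

$$\epsilon+\frac{\sigma_\ell}{N}\|\widehat A-A\|_F^2\le Cu\,\sigma_\ell\frac{H}{NK}. \tag{4}$$

*(b) Under (A1)–(A4), the algorithm of section 3.2 has the same guarantee.*

*(c) For every estimator there is a pair $(A,c)$ satisfying (A1)–(A4), with $\Sigma_w=\sigma_\ell I$, for which $\mathbb E\epsilon\ge\sigma_\ell\underline H/(CNK)$.*

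If $s\le N^{2-\alpha}$ with $0<\alpha\le1$, then $\underline H\ge\alpha H$. For fixed $\alpha$, the minimax risk is therefore of order $\sigma_\ell H/(NK)$.

For $D=1$ and $M^2\le NK$, the theorem replaces (2) by $(s\log(eN)+M)/(NK)$. For $D\ge2$, it needs none of the conditions of [2] listed in section 2.2.

### 4.3. Preliminaries

We take $\sigma_\ell=1$. In the proofs, $C$ and the constants in $\asymp$ depend only on $L,\rho,\sigma_u$. Any further dependence is shown by a subscript.

Let $\Phi=I-G$, so that $\Phi x=w$, and let $\Lambda=\sqrt{\sigma_u}/(1-L-\rho)$. Since $\|G\|_*\le L+\rho$, we have $\Phi^{-1}=\sum_{n\ge0}\Psi_nz^n$. The $\Psi_n$ are polynomials in $A$, and $\sum_n\|\Psi_n\|\le(1-L-\rho)^{-1}$. Thus the matrices $\Gamma_n=\mathbb E\,x[k]x[k-n]^\top$ satisfy $\sum_n\|\Gamma_n\|\le\Lambda^2$.

The spectral density $f=\Phi^{-1}\Sigma_w\Phi^{-*}$ has eigenvalues in $[1/4,\Lambda^2]$, and so does the covariance $\Upsilon$ of the whole sample. Also $\Gamma_0\succeq I$. Hence

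$$\tfrac12\|F\|_2\le\|F\|_x\le\Lambda\|F\|_2,\qquad\|U\|_F\le\|Uz\|_x. \tag{5}$$

For matrices $X,Y$ of norm at most $L$, we use

$$X^j-Y^j=\sum_{a+b=j-1}X^a(X-Y)Y^b. \tag{6}$$

It shows that the $j$th power has Lipschitz constant at most $jL^{j-1}\le(1-L)^{-1}$ in both the Frobenius and operator norms. Since $\rho<1-L$,

$$\|h(X,\delta)-h(Y,\delta)\|_2\le\rho^{-1}\|\delta\|_1\|X-Y\|_F. \tag{7}$$

We need two standard facts. First, if a vector $v$ is sorted by decreasing magnitude and cut into blocks $v^0,v^1,\dots$ of length $r$, then [12]

$$\sum_{b\ge1}\|v^b\|_2\le\|v\|_1/\sqrt r. \tag{8}$$

Second, the unit ball of an $n$-dimensional normed space has a $1/2$-net of at most $5^n$ points. Passing from such nets to the balls increases the maximum modulus of a bilinear form by at most a factor of 4.

The first lemma is the source of convergence.

**Lemma 1.** *Assume (A4) and let $\ell=\max\{\rho/(1-L),\,1-1/e\}<1$. If $\|A'\|\le L$ and $\|c'\|_1\le\rho$, then*

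$$\|h(A',c')-h(A,c')\|_x\le\ell\,\|(A'-A)z\|_x.$$

*Proof.* Let $\tau=\|\Gamma_0^{-1/2}A\Gamma_0^{1/2}\|$. For every $i$ we have $\|Uz^i\|_x=\|U\Gamma_0^{1/2}\|_F$. By (6) with $X=A'$ and $Y=A$, the inequality holds with the factor

$$\rho\max_{1\le j\le D}\sum_{a+b=j-1}L^a\tau^b.$$

In case (i) this equals $\rho$.

In case (ii), $A$ commutes with each $\Psi_n$, so

$$A\Gamma_0A^\top=\sum_n\Psi_nA\Sigma_wA^\top\Psi_n^\top\preceq\Gamma_0.$$

Thus $\tau\le1$, and the factor is at most $\rho/(1-L)$.

In case (iii), write

$$v^\top Ax[k-1]=v^\top(x[k]-w[k])-\sum_{i,j}c_{ij}v^\top A^jx[k-i].$$

The first term on the right has variance at most $v^\top\Gamma_0v$. Taking standard deviations gives $\tau\le1+\|c\|_1\max(1,\tau)^D$. This excludes $\tau=1+1/D$, and it gives $\tau\le1$ when $c=0$. Since $\tau$ varies continuously along the segment from $0$ to $c$, we get $\tau<1+1/D$. The factor is then at most $\rho D(e-1)\le1-1/e$. □

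### 4.4. Deviation Bounds

Let $\xi(F,F')=\langle F,F'\rangle_K-\langle F,F'\rangle_x$. For a standard Gaussian vector $g$, the Hanson–Wright inequality [13] gives

$$|g^\top Qg-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt t+\|Q\|t)$$

with probability at least $1-2e^{-t}$.

The block Toeplitz matrix $\mathsf T_F$ that applies $F$ to the sample satisfies $\|\mathsf T_F\|\le\|F\|_*$ and $\|\mathsf T_F\|_F=\sqrt K\|F\|_2$. Take $Q=K^{-1}\Upsilon^{1/2}\mathsf T_{F'}^\top\mathsf T_F\Upsilon^{1/2}$. For fixed $F,F'$, with probability at least $1-2e^{-t}$,

$$|\xi(F,F')|\le C\|F'\|_*\big(\|F\|_2\sqrt{t/K}+\|F\|_*\,t/K\big). \tag{9}$$

**Lemma 2.** *Let $C\log(eNM)\le t\le K$. With probability at least $1-Ce^{-t/2}$, all $U,\delta$ with $\|U\|\le2$ and $\|\delta\|_1\le2$ satisfy*

$$|\xi(Uz,\Phi-h(A,\delta))|\le C\sqrt{t/K}\,\|U\|_1,\qquad\xi(Uz,Uz)\ge-C\sqrt{t/K}\,\|U\|_1.$$

*Proof.* For the first bound, apply (9) with $F$ a coordinate matrix at lag one and $F'$ equal to $\Phi$ or some $A^jz^i$. Then use a union bound and bilinearity.

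For the second, $\xi(Uz,Uz)$ is the sum of $v^\top Wv$ over the rows $v$ of $U$, where $W=K^{-1}\sum_kx[k-1]x[k-1]^\top-\Gamma_0$. For each integer $r\le\min(N,K/t)$, the $r$-sparse vectors of norm at most one have nets of total size at most $(5N)^r$. Apply (9) at level $rt$ to all pairs of net points, viewed as filters with one nonzero row. With the stated probability, $|a^\top Wb|\le C\sqrt{rt/K}$ for all such $r$ and all $r$-sparse unit vectors $a,b$.

Given a row $v\ne0$, take $r=\lceil\|v\|_1^2/\|v\|_2^2\rceil\le N$. If $r\le K/t$, then (8) gives $v^\top Wv\ge-C\sqrt{rt/K}\|v\|_2^2$. Otherwise the same bound follows from $W\succeq-\Lambda^2I$. Finally, $\sqrt r\|v\|_2^2\le3\|v\|_1$ because $\|v\|_2\le2$. □

The next lemma handles dense and possibly collinear powers. Let

$$\mathcal B_R=\{\Pi(B):\|B\|_0\le\bar s,\ \|B-A\|_F\le R\}.$$

Let $\mathcal F_R$ consist of the filters

$$F=\sum_{i,j=1}^M\gamma_{ij}(A'^j-A^j)z^i+h(A,\delta)$$

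with $A'\in\mathcal B_R$, $\|\gamma\|_1\le2$, $\|\delta\|_1\le2$ and $\|h(A,\delta)\|_2\le R$.

**Lemma 3.** *Let $0<\zeta<1$ and $C_{\zeta,\eta}H/K\le R^2\le36\Lambda^2N$. With probability at least $1-Ce^{-\zeta^2KR^2/4}$,*

$$|\xi(F,F)|+2|\xi(F,\Phi)|\le C\zeta R^2\quad\text{for all }F\in\mathcal F_R.$$

*Proof.* Put $p=M$ if $M^2\le NK$, and $p=\lceil NK/H_c\rceil$ otherwise. In the second case, $M\le K$ implies $1\le\log(eM^2/(NK))\le NK$. It follows that $p\le M$ and

$$p\log(eM/p)\asymp NK/p\asymp H_c\qquad(M^2>NK). \tag{10}$$

In both cases, using $\log(1+y)\le y$ for the second,

$$\log(eM)\le p\log(eM/p)\le CH_c,\qquad p\min\{D,m,\log(1+\sqrt{mK}/p)\}\le H_c. \tag{11}$$

Define the norm $|F|=\max(\|F\|_2/R,\|F\|_*)$, and let $H'=C(H+\bar s\log(eN))\le C_\eta H$. For each level $\nu\ge1$ we construct a deterministic family of at most $e^{\nu H'}$ subspaces, each of dimension at most $H'$. Every $F\in\mathcal F_R$ will have an expansion

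$$F=\sum_aF^a,\qquad\sum_a\nu_a|F^a|\le C, \tag{12}$$

with $F^a$ in a subspace of level $\nu_a$.

*The graph part.* Cover the ball $\|B-A\|_F\le R$ on each of at most $N^{2\bar s}$ supports, and apply $\Pi$. This gives a Frobenius net of $\mathcal B_R$ with precision $2^{-\nu}\min(R,1)$ and log-cardinality at most $C\nu\bar s\log(eN)$.

Let $A_\nu$ be the net point nearest $A'$, and let $A_0=A$. For $\nu\ge1$ we have $|A_\nu-A_{\nu-1}|\le C2^{-\nu}$. When $\nu=1$, this uses $\|A_1-A\|_F\le R$ and $\|A_1-A\|\le2$. By (6), the pieces $\gamma_{ij}(A_\nu^j-A_{\nu-1}^j)z^i$ have norm at most $C|\gamma_{ij}|2^{-\nu}$, and they sum to the first part of $F$. Place all lines that such pieces can span at level $\nu$.

*Lags with small coefficients.* Let $\mu_i=\sum_j|\delta_{ij}|$. Sort the lags by decreasing $\mu_i$ into blocks $\mathcal I_0,\mathcal I_1,\dots$ of size $p$. There are at most $(eM/p)^p$ possible blocks.

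For $b\ge1$ and each $j$, take the piece $\sum_{i\in\mathcal I_b}\delta_{ij}A^jz^i$. It lies in the span of at most $p$ filters $A^jz^i$, which we place at level 1. Such pieces occur only if $M^2>NK$. Their $\|\cdot\|_*$ norms sum to at most 2. By (8) and (10), their $\|\cdot\|_2$ norms sum to at most

$$\sum_j\sqrt NL^j\cdot2/\sqrt p\le CR.$$

*The leading block.* The part $F^\circ$ of $h(A,\delta)$ on $\mathcal I_0$ has $|F^\circ|\le2$. Since $\operatorname{rank}A\le m$, the matrices $I,A,\dots,A^D$ span a space of dimension at most $1+\min(D,m)$. If $\min(D,m)\le\log(1+\sqrt{mK}/p)$, then (11) lets us take $F^\circ$ as a single piece of level 1.

Otherwise, truncate lag $i$ at degree

$$J_i=\big\lceil\log(1+\mu_i\sqrt{mK})/\log(1/L)\big\rceil.$$

Concavity and (11) give

$$\sum_{i\in\mathcal I_0}J_i\le p+Cp\log(1+2\sqrt{mK}/p)\le CH_c.$$

So there are at most $e^{CH_c}$ possible profiles $(\mathcal I_0,(J_i))$.

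For $\nu\ge1$, take the piece $\sum_{i\in\mathcal I_0}\delta_{i,J_i+\nu}A^{J_i+\nu}z^i$ at level $\nu$. The profile and $\nu$ determine a subspace of dimension at most $p$ containing it. We have $\|A^j\|_F\le\sqrt mL^j$ for $j\ge1$, and $\mu_i\sqrt mL^{J_i}\le K^{-1/2}$. This piece therefore has $\|\cdot\|_2\le L^\nu\sqrt{p/K}$ and $\|\cdot\|_*\le2L^\nu$, so its norm is at most $CL^\nu$.

What remains of $F^\circ$ has norm at most $C$ by the triangle inequality. It lies in the span of $\{A^jz^i:i\in\mathcal I_0,\ j\le J_i\}$, which has dimension at most $CH_c$ and is placed at level 1. This proves (12).

*The union bound.* Let $t_0=\zeta^2KR^2$, which is at least $4H'$ if $C_{\zeta,\eta}$ is large. Take $1/2$-nets of the unit balls of all the subspaces. Apply (9) with $t=(\nu+\nu')t_0$ to each pair of net points of levels $\nu,\nu'$, also allowing $\Phi/2$ as the second argument. There are at most $e^{3(\nu+\nu')H'}$ such pairs, so the total failure probability is at most $Ce^{-t_0/4}$.

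Outside the failure event,

$$|\xi(F^a,F^b)|\le C(\nu_a+\nu_b)\zeta R^2|F^a||F^b|,\qquad|\xi(F^a,\Phi)|\le C\nu_a\zeta R^2|F^a|.$$

Summing and using (12) finishes the proof. □

### 4.5. Proof of the Upper Bounds

Say that a round of radius $R$ *starts well* if $\|G(A_\circ,c_\circ)-G\|_2\le R$ and $A_\circ\in\mathcal B_{6R}$. In particular, $\|A_\circ-A\|_F\le R$ in such a round. The first round starts well because $\|G\|_2\le\sqrt N$.

**Lemma 4.** *If a round starts well, its list contains a vector $c'$ such that*

$$|\langle h(A,c'-c),Uz\rangle_x|\le C\eta R\|U\|_F\quad\text{for every matrix }U.$$

*Proof.* By (7), $c\in\mathcal C$, and $\|h(A,c'-c)\|_2\le6R$ for all $c'\in\mathcal C$.

Consider a polynomial of degree at most $D$ whose coefficients have $\ell_1$ norm at most 2. At $A$ or $A_\circ$, its terms of degree above $J$ are either absent or have total Frobenius norm at most $2L^J\sqrt N\le\eta R$. Hence $|v_i(c)|_\circ^2\le4+9<16$ for every $i$.

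Let $\mathcal I$ hold the $q$ lags with the largest $\|\Gamma_{i-1}\|$, and choose cubes containing the vectors $v_i(c)$. This choice is feasible, so some $c'$ is listed for it. Put $\delta=c'-c$. For $i\in\mathcal I$ we have $|v_i(c')-v_i(c)|_\circ\le\eta$, so (6) gives

$$\|P_i(A,\delta)\|_F\le\eta R+\eta R\sum_{j\ge1}jL^{j-1}+\eta R\le C\eta R.$$

By (8), the numbers $\|\Gamma_{i-1}\|$ for the remaining lags have $\ell_2$ norm at most $\Lambda^2\eta$. Using Cauchy–Schwarz on those lags,

$$|\langle h(A,\delta),Uz\rangle_x|\le\|U\|_F\sum_i\|\Gamma_{i-1}\|\,\|P_i(A,\delta)\|_F\le C\eta R\|U\|_F.\qquad\square$$

*Proof of Theorem 1(a) and (b).* Consider a round with $R^2\ge C_1H/K$, where $C_1\ge\eta^{-2}$ is large and depends on $\eta$.

*The good event.* Apply Lemma 3 at radius $6\Lambda R$ with $\zeta=\eta/C$ to obtain

$$|\xi(F,F)|+2|\xi(F,\Phi)|\le\eta R^2\quad\text{on }\mathcal F_{6\Lambda R}. \tag{13}$$

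Suppose also that $\eta R<\sqrt m$. Then $H<mK$, so $\bar s>0$ and $s\log(eN)\le H$. Moreover, $s\log(eNM)\le CH$. This is immediate if $M\le N^5$, and otherwise it follows from $s\le M^{2/5}$ and $H_c\ge\sqrt M$. Since $\lambda<1$, we may apply Lemma 2 with $t=K\lambda^2/C$, making both of its error terms at most $\lambda\|U\|_1/4$.

These events do not depend on the state of the algorithm. They fail with probability at most $C\exp(-KR^2/(C_\eta H))$. Assume that they hold and that the round starts well.

*Some candidate satisfies $\|B-A\|_F\le C\sqrt\eta R$.* If $\eta R\ge\sqrt m$, take $B=0$. Otherwise the exhaustive variant may take $B=A$. For the algorithm of section 3.2, follow step 2 with the vector $c'$ of Lemma 4.

Let $e_n=\|(A^{(n)}-A)z\|_x$. Suppose that $e_n\le\Lambda R$ and $A^{(n)}\in\mathcal B_{6\Lambda R}$, as holds for $n=0$. Put

$$U=Y-A,\qquad Z=h(A^{(n)},c')-h(A,c'),\qquad\Xi=h(A,c'-c).$$

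The residual filter in (3) is $\Phi-\Xi-Z-Uz$. Since $A$ is feasible, first-order optimality gives

$$\|Uz\|_K^2\le\langle\Phi-\Xi,Uz\rangle_K-\langle Z,Uz\rangle_K+\lambda(\|A\|_1-\|Y\|_1).$$

We bound the three terms on the right.

- The first is at most $C\eta R\|U\|_F+\lambda\|U\|_1/4$, by Lemmas 2 and 4 and $\langle\Phi,Uz\rangle_x=0$.
- The second is at most $(\|Z\|_K^2+\|Uz\|_K^2)/2$, and $\|Z\|_K^2\le\ell^2e_n^2+\eta R^2$ by Lemma 1 and (13).
- The third is at most $2\eta R\|U\|_F-\lambda\|U\|_1$, because $\|A\|_0\le s$.

Combining these with the second bound of Lemma 2 and with (5),

$$\|Uz\|_x^2+\lambda\|U\|_1\le\ell^2e_n^2+\eta R^2+C\eta R\|Uz\|_x.$$

Thus $\|Uz\|_x\le\ell e_n+C\sqrt\eta R$ and $\|U\|_1\le CR\sqrt s/\eta$.

Adding to $A$ the $\bar s-s$ largest entries of $U$ gives an $\bar s$-sparse approximation of $Y$. So (8) yields

$$\|A^{(n+1)}-Y\|_F\le\|B^{(n+1)}-Y\|_F\le\|U\|_1/\sqrt{\bar s-s}\le C\eta R.$$

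It follows that

$$\max\{e_{n+1},\|B^{(n+1)}-A\|_F\}\le\ell e_n+C\sqrt\eta R.$$

For small $\eta$, this maintains the induction hypothesis, and also $\ell^{n_0}\le\sqrt\eta$. Hence $B^{(n_0)}$ is the required candidate.

*Selection halves the radius.* Let $(B,c')$ be any feasible pair in step 3, and let $E=G(\Pi(B),c')-G$. Then $\|B-A\|_F\le3R$ and $\|E\|_2\le3R$. By (7), $\|h(A,c'-c)\|_2\le6R$, so $E\in\mathcal F_{6\Lambda R}$. Since $\langle E,\Phi\rangle_x=0$, (13) shows that the objective is within $\eta R^2$ of $\|\Phi\|_K^2+\|E\|_x^2$.

The good candidate, paired with the true $c$, has $\|E\|_2\le C\sqrt\eta R$ and is feasible for small $\eta$. By (5), the minimizer also has $\|E\|_2\le C\sqrt\eta R$. Fix $\eta$ so that this is at most $R/2$. The new matrix lies in $\mathcal B_{3R}$, so the next round starts well.

*Conclusion.* Let $r^2=C_1uH/K$. For large $C_1$, the failure probabilities of all rounds with $R\ge r$ sum to at most $e^{-u}$. After these rounds, the error in $\|\cdot\|_2$ is at most $r$. Each later round moves the filter by at most $2R$, so the final error is at most $5r$. Now (5) gives (4). □

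### 4.6. Proof of the Lower Bound

Take $\Sigma_w=I$, so that (A4) holds. For two admissible models with filters $G,G'$, the Kullback–Leibler divergence between the laws of the samples is at most

$$\tfrac12\operatorname{tr}\big[(\Upsilon'^{-1}-\Upsilon^{-1})(\Upsilon-\Upsilon')\big]\le8\|\Upsilon-\Upsilon'\|_F^2\le8T\!\int\|f-f'\|_F^2\le CK\|G-G'\|_2^2.$$

The integral is the average over the unit circle. The last step uses $T\le2K$ and $\Phi^{-1}-\Phi'^{-1}=\Phi^{-1}(G-G')\Phi'^{-1}$.

If $n\ge2$ laws have pairwise divergences at most $(\log n)/16$, then every test errs with probability at least an absolute constant under one of them [14, ch. 2]. So consider a family of at least two admissible filters with pairwise $\|\cdot\|_2$ distances of order $\varrho$. If $K\varrho^2$ is at most a small multiple of its log-cardinality, then (5) gives $\sup\mathbb E\epsilon\ge\varrho^2/(CN)$. We construct three such families.

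**The graph.** Set $c=0$, $d=\max(1,\lfloor s/N\rfloor)$ and $n=\lfloor N/d\rfloor$. Let $W$ be a $d\times d$ array of independent uniform $n\times n$ signed permutation matrices, padded with zeros. If $s<N$, keep only its first $s$ rows. The number $s_0$ of nonzero entries lies in $[s/4,s]$.

The probability that $W$ shares at least $3s_0/4$ signed entries with a fixed realization is at most

$$\min\{e^{-s_0/8},\ 2^{s_0}(e/n)^{3s_0/4}\}\le e^{-s_0\log(en)/C}.$$

The first bound is Hoeffding's inequality for the signs. The second holds because a random permutation takes $t$ prescribed values with probability at most $(n-t)!/n!\le(e/n)^t$.

Suppose $s\ge N$, and fix a sign vector $y$. Given the positions, the $nd$ nontrivial coordinates of $Wy$ are independent sums of $d$ signs. Each such sum $X$ has $\mathbb Ee^{X^2/(4d)}\le\sqrt2$. By a union bound, the event $\max_y\|Wy\|_2^2\le8s_0$ has probability at least $1-(2^{3/2}e^{-2})^{nd}>1/2$. For $s<N$ it always holds.

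Within this event, take a maximal family that contains a pair $\pm W$ and whose members pairwise share fewer than $3s_0/4$ signed entries. Its log-cardinality is at least $s_0\log(en)/C$.

We now bound operator norms. Grothendieck–Pietsch factorization [15, Thm. 3.2] states that from any matrix $W$ with $n'$ columns one can delete at most $\theta n'$ columns, leaving operator norm at most $2\max_y\|Wy\|_2/\sqrt{\theta n'}$. For $s\ge N$, apply this to each member with $n'=nd$ and $\theta=1/16$, setting the deleted columns to zero. For $s<N$, the norms already equal 1.

All norms are now at most $C\sqrt d$. The columns deleted from two members held at most $s_0/8$ entries of either one, so squared Frobenius distances lie in $[s_0/8,4s_0]$. Take $A=aW$ with $a^2=C^{-1}\min\{1/d,\log(en)/K\}$. For large $C$, this family is admissible and meets the divergence condition. It gives

$$K\varrho^2\asymp\min\{s\log(eN^2/s),\,mK\}.$$

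If $M=1$, then $H_c\le2$ and the proof is complete. Assume from now on that $M\ge2$.

**The lags.** Set $A=0$, and take $p$ as in Lemma 3. With $p'=\min(p,M-1)$, form $p'$ disjoint groups of $\lfloor(M-1)/p'\rfloor$ lags from $\{2,\dots,M\}$. In each group, choose one lag $i$ and put $c_{i0}=\pm a$, where

$$a=C^{-1}\min\big\{1/p,\ \sqrt{\log(eM/p)/(NK)}\big\}.$$

The Gilbert–Varshamov bound gives a family of log-cardinality at least $p\log(eM/p)/C$ whose members differ in at least a quarter of the groups. Hence

$$K\varrho^2\asymp\min\{NK/p,\ p\log(eM/p)\}.$$

If $M^2>NK$, this is of order $H_c$ by (10). Otherwise it is of order $M$, which matches $H_c$ unless $M^2\le mK$.

**The powers.** Suppose $M^2\le mK$. Let $A$ be $L$ times the cyclic shift on $m$ nodes. Its powers $A,\dots,A^m$ have disjoint supports, and $\|A^j\|_F^2=mL^{2j}$. Put

$$J_*=\min\{D,m,\log(1+\sqrt{mK}/M)\},\qquad J'=\big\lceil J_*/(1+\log(1/L))\big\rceil.$$

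For $2\le i\le M$ and $1\le j\le\min(i,J')$, let $c_{ij}=\pm aL^{-j}$, where $a$ is a small constant times $(mK)^{-1/2}$. There are between $MJ'/2$ and $MJ'$ such coordinates. Also,

$$\|c\|_1\le CMaL^{-J'}\le CMa(1+\sqrt{mK}/M)\le\rho.$$

Applying the Gilbert–Varshamov bound to the signs gives a family with log-cardinality of order $MJ'$ and $K\varrho^2\asymp MJ'\asymp MJ_*$.

The largest of the three values of $K\varrho^2$ is of order $\underline H$. This proves (c). □

## 5. EXAMPLES

**Bounded average degree.** Let $s\asymp N$ and let $M$ be fixed. Theorem 1 gives the minimax risk $\sigma_\ell\min\{1,\log(eN)/K\}$ up to constants, with no condition on the largest degree. The risk vanishes once $K/\log N\to\infty$. The bound (2) applies only when $K\gtrsim N\log N$, and it is then at least of order $(N\log N)/K$.

**A sparse graph with a dense filter.** Fix $M=D\ge2$ and take white noise. Let $N=d^M$, with $d$ a power of two, and let $O$ be an orthogonal $d\times d$ Hadamard matrix. Let $\mathsf S$ cyclically permute the factors of $(\mathbb R^d)^{\otimes M}$, and set

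$$A=L\,\mathsf S\,(O\otimes I\otimes\cdots\otimes I).$$

This graph has $s=N^{1+1/M}$ edges, but all $N^2$ entries of $A^M=L^MO^{\otimes M}$ have the same magnitude.

Take $c_{MM}=\rho$ and all other coefficients zero. By (5), any order-$M$ predictor with at most $N^2/2$ nonzero entries at lag $M$ has excess risk at least $\sigma_\ell\rho^2L^{2M}/8$, whatever the sample size. The sample size condition of [2] would read $K\gtrsim N^2\log N$. Theorem 1(b) gives a risk of order at most $\sigma_\ell N^{1/M}\log(N)/K$, using $O(\log(eNK))$ convex programs.

## 6. CONCLUSION

We determined the minimax prediction risk of causal graph processes on sparse graphs. The graph enters the rate through its numbers of nodes and edges, however dense its powers are. Shift invariance yields a contraction that allows this rate to be reached by convex programs.

Three limitations remain. When (A4) fails, we attain the rate only by exhaustive search. The polynomial bound on the number of programs has a large exponent, depending on $L$, $\rho$ and $\sigma_u/\sigma_\ell$, and we make no claim of practical speed. Finally, for nearly complete graphs the upper and lower bounds can differ by a factor of $\log(eN)$.
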